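# Sharp limits for Plastria optimality conditions in minimax problems with three objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diem and Khanh (2014) proved a multiplier rule for relaxed quasiconvex minimax problems in terms of star subdifferentials. We determine when the smaller Plastria subdifferentials can be used instead, if one may rescale each objective and pass to any other problem with the same objective values at the solutions. We treat bounded families of such value vectors, with three objectives, all active. Their trade-offs are bounded below by a convex modulus $\omega$ with a Lipschitz derivative vanishing at zero. A finite-dimensional reformulation always exists if and only if $\omega$ dominates a power near zero. A reformulation in Hilbert space always exists if and only if $\int_0^1\log(1/\omega(r))\,dr<\infty$. A given Banach space serves for all $\omega$ if and only if it is not superreflexive. The lower bounds come from explicit continuous quasiconvex problems in three variables with unique solutions. For $\omega$ of order $r^\theta$, $\theta\ge2$, the example requires at least $2\theta-1$ variables, and $O(\theta^9)$ suffice.

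**Keywords:** minimax problems, optimality conditions, star subdifferentials, Plastria subdifferentials, dimension lower bounds, superreflexive spaces

## 1. Introduction

Multiplier rules for quasiconvex problems often use one of two kinds of subdifferentials. Star subdifferentials are normal cones to sublevel sets and record only directions. The subdifferential of Plastria (1985) is smaller, and it also bounds how fast the function can decrease. Linh and Penot (2006) obtained optimality conditions of the second kind. For minimax problems, Diem and Khanh (2014) proved a rule of the first kind. Their Remark 2 notes that it takes the Plastria form under further assumptions, which they regard as very restrictive.

An empty Plastria subdifferential may, however, be an accident of formulation. The function $x^{1/3}$ has no Plastria subgradient at $0$, but its cube has one. Moreover, one problem can often be converted into another (see Remark 1 of the same paper). We therefore ask whether the star rule can always be improved to the Plastria rule by a reformulation. We allow a new space, new functions and new constraints. Only the objective values at the solutions must be preserved, up to an increasing rescaling of each objective.

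The closest earlier work we know concerns attainable sets of markets. Weber (1977, 1978) showed that finitely generated sets, and compactly generated sets that can be made convex by rescaling the axes, are attainable with quasiconcave utilities. Kannai and Mantel (1978) found attainable sets in $\mathbb R^3$ that no such rescaling makes convex. A convexification gives a Plastria reformulation in $\mathbb R^3$ with linear objectives. Our negative result is stronger: one example excludes arbitrary objectives on every superreflexive space, including $\mathbb R^n$ and $L^p$ for $1<p<\infty$. The integration theorems of Bachir, Daniilidis and Penot (2002) and De Pascale and Pegon (2026) also reconstruct functions from subgradients or normals. There the space, the points and the dual vectors are prescribed, while here they are free.

Section 2 defines reformulations and lists the tools. Section 3 gives the example, proves necessary conditions for reformulating it, and shows that for three objectives the resulting criteria are also sufficient.

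## 2. Preliminaries

Let $X$ be a real normed space, and let $|\cdot|$ be the maximum norm on $\mathbb R^k$. For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $x$, put $L_f(x)=\{f\le f(x)\}$ and $L^<_f(x)=\{f<f(x)\}$. The star subdifferentials $\partial^\nu f(x)$ and $\partial^\circledast f(x)$ are the normal cones at $x$ to these two sets. The Plastria subdifferential is
$$\partial^<f(x)=\{\xi\in X^*:\langle\xi,x'-x\rangle\le f(x')-f(x)\ \text{ for all }x'\in L^<_f(x)\}.$$
Using $L_f(x)$ instead gives the Gutiérrez subdifferential $\partial^\le f(x)$.

For $a\in\mathbb R^k$, consider
$$(\mathrm P_a)\qquad \min_{x\in X}\ \max_{1\le i\le k}\,(f_i(x)-a_i),\qquad g_j(x)\le0,\quad j=1,\dots,m.$$
Write $f=(f_1,\dots,f_k)$, and let $C$ be the feasible set. The *Plastria rule* holds at $x\in C$ if there are $\lambda\in\mathbb R^k_+\setminus\{0\}$ and, whenever $\lambda_i>0$, subgradients $\xi_i\in\partial^<f_i(x)$ such that
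$$\sum_{\lambda_i>0}\lambda_i\langle\xi_i,x'-x\rangle\ge0\quad\text{for all }x'\in C.\tag{1}$$
Then $x$ solves $(\mathrm P_a)$ for $a=f(x)$, with all objectives active.

**Definition 1.** A *Plastria model* of $A\subseteq\mathbb R^k$ in $X$ consists of functions $f_i,g_j$ on $X$, strictly increasing functions $\varphi_i:\mathbb R\to\mathbb R$, and feasible points $x_a$, $a\in A$, such that $f_i(x_a)=\varphi_i(a_i)$ for all $i$ and the Plastria rule holds at every $x_a$.

The model is *regular* if each $\varphi_i$ is the identity, each $f_i$ is Lipschitz and quasiconvex, there is just one constraint $g\in X^*$, and
$$g(x_a)=0,\qquad 0\in\sum_{i=1}^k\partial^<f_i(x_a)+k\,\partial^\le g(x_a)\qquad(a\in A).$$

The lower bounds will hold for all models, with no convexity, continuity or boundedness assumption. The models we construct will be regular.

**Definition 2.** A *modulus* is a $C^1$ function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega'(0)=0$ whose derivative is nondecreasing, 1-Lipschitz, and positive on $(0,\infty)$. A bounded set $A\subseteq\mathbb R^k$ is an *$\omega$-front* if, for some $c\in(0,1]$,
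$$\max_i\,(b_i-a_i)\ge c\,\omega(c|b-a|)\quad\text{for all }a,b\in A.\tag{2}$$

**Remark 1.** (i) Suppose $0\in\sum\lambda_i\partial^<f_i(x)+\sum\mu_j\partial^\le g_j(x)$, with nonnegative multipliers, $\lambda\ne0$ and $\mu_jg_j(x)=0$. Then (1) holds. So the lower bounds cover the Plastria form of the rule of Diem and Khanh.

(ii) Suppose a rescaling sends $A$ into the weakly minimal points of a convex set $C\subseteq\mathbb R^k$. The coordinate functions, the feasible set $C$ and its supporting hyperplanes then give a model in $\mathbb R^k$.

(iii) Every modulus satisfies $\omega(r)\le r^2/2$. In (2), only its behaviour near $0$, up to a constant factor, matters. In this sense $r^\theta$ with $\theta\ge2$, $\exp(-r^{-\beta})$ with $\beta>0$, and $\exp(-\exp(1/r))$ are moduli.

A *threshold system of length $n$* consists of vectors $e_0,\dots,e_n$ and functionals $e_0^*,\dots,e_n^*$ with $\langle e^*_l,e_{l'}\rangle=\mathbf 1[l\le l']$. We use the following known facts.

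**(F1)** (James, 1972). A Banach space that is not superreflexive has threshold systems of every length with all norms at most $2$.

**(F2)** (Pisier, 1975). If $X$ is a superreflexive Banach space, there are $q\in[2,\infty)$ and $c<\infty$ such that every finite martingale $(M_t)$ in its unit ball satisfies $\sum_t\mathbb E\|M_t-M_{t-1}\|^q\le c$.

**(F3)** (Assouad, 1983). For $0<\alpha<1$, the space $(\mathbb R^k,|a-b|^\alpha)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space.

**(F4)** (Johnson and Lindenstrauss, 1984). Given $N\ge2$ vectors in a Hilbert unit ball and $0<\varepsilon<1$, there are $N$ vectors in dimension $O(\varepsilon^{-2}\log N)$ with the same inner products up to an error $\varepsilon$.

**(F5)** The space $\ell_2$ has threshold systems of length $n$ with squared norms at most $2+\log_2(n+1)$.

For (F5), put $d=\lceil\log_2(n+1)\rceil$ and assign orthonormal vectors to the dyadic subintervals of $\{0,\dots,2^d-1\}$. Let $e_l$ be the sum over the intervals containing $l$. Let $e_l^*$ be the sum over a partition of $\{l,\dots,2^d-1\}$ into at most $d+1$ dyadic intervals.

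## 3. Plastria models for the minimax problems $(\mathrm P_a)$

All lower bounds come from the following problem.

**Example 1.** Fix a modulus $\omega$, and put
$$E=\Big\{\sum_{j\ge2}\epsilon_j4^{-j}:\epsilon_j\in\{0,1\}\Big\}\subseteq[0,\tfrac1{12}],\qquad \psi(s)=\int_0^s\omega'(\operatorname{dist}(\tau,E))\,d\tau.$$
Then $\psi'$ is 1-Lipschitz, and $0\le\psi'\le1/8$ on $[0,1/8]$. For $0<r\le1/8$,
$$\psi(s)-\psi(s-r)\ge\omega(r/24)\quad(s\in\mathbb R),\qquad \psi(s)-\psi(s-r)\le\omega(r)\quad(s\in E).\tag{3}$$
The second inequality follows from $\operatorname{dist}(\tau,E)\le|s-\tau|$. For the first, take $r/8<4^{-j}\le r/2$. The interval $[s-r,s]$ contains a cell of the grid $4^{-j}\mathbb Z$, and the interior of the last two thirds of this cell misses $E$. Integration over this gap gives the bound. In particular, $\psi$ is an increasing homeomorphism of $\mathbb R$.

For $(y,z,w)\in\mathbb R^3$, define
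$$f_1=z+y,\qquad f_2=z-y,\qquad f_3=y+\psi^{-1}(w+y^2),\qquad g=-z-w.$$
These functions are continuous and quasiconvex. Indeed, $\{f_3\le t\}=\{w\le\psi(t-y)-y^2\}$, and $\psi(t-y)-y^2$ is concave in $y$.

For $(y,s)\in Q=[0,1/8]^2$, the point $\bar x=(y,\ y^2-\psi(s),\ \psi(s)-y^2)$ is feasible, with value vector
$$a(y,s)=\big(y+y^2-\psi(s),\ -y+y^2-\psi(s),\ y+s\big).$$
Put $A_\omega=a(Q)$.

*The star rule holds at $\bar x$.* Let $\kappa=\psi'(s)+2y\in[0,3/8]$. Then $(\kappa,0,1)\in\partial^\nu f_3(\bar x)$, and
$$\tfrac{1-\kappa}2(1,1,0)+\tfrac{1+\kappa}2(-1,1,0)+(\kappa,0,1)+(0,-1,-1)=0.$$

*The point $\bar x$ is the unique solution of $(\mathrm P_{a(y,s)})$.* A feasible increment that raises no objective satisfies $\Delta z\le-|\Delta y|$, $\Delta w\le\frac38|\Delta y|$ and $\Delta z+\Delta w\ge0$. Hence it is zero. All objectives strictly decrease in the direction $(0,-1,-1)$, so the hypotheses of Theorems 1–3 of Diem and Khanh (2014) hold at $\bar x$.

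*The set $A_\omega$ is an $\omega$-front.* Let $b=a(y+\Delta y,s+\Delta s)\in A_\omega$, $a=a(y,s)$ and $\mu=\max_i(b_i-a_i)$. Since $|\Delta(y^2)|\le|\Delta y|/4$,
$$\mu\ge\tfrac34|\Delta y|-\Delta\psi,\qquad \mu\ge\Delta s-|\Delta y|.$$
If $\Delta s\le0$, then (3) gives $\mu\ge\frac34|\Delta y|+\omega(|\Delta s|/24)$. If $\Delta s>0$, use $\Delta\psi\le\Delta s/8$ and combine the two inequalities with weights $2/3$ and $1/3$. This gives $\mu\ge|\Delta y|/6+\Delta s/4$. As $|b-a|\le2\max\{|\Delta y|,|\Delta s|\}$, both cases yield $\mu\ge\omega(|b-a|/48)$.

The next lemma extracts uniform inequalities from an arbitrary model of $A_\omega$.

**Lemma 1.** *Suppose $A_\omega$ has a Plastria model in $X$. Then there are an integer $j_0\ge4$, a strictly increasing function $\varphi$ and, with $\ell=4^{1-j_0}$, sets*
$$J=[y_0-\ell,y_0+2\ell]\subseteq[0,\tfrac18],\qquad E'=\Big\{s_0+\sum_{j\ge j_0}\epsilon_j4^{-j}:\epsilon_j\in\{0,1\}\Big\}\subseteq E$$
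*with the following property. For each finite $\Gamma\subseteq J\times E'$, there are $v(p)\in X$ and $u(p)\in X^*$, $p\in\Gamma$, of norm at most $1$, such that for $p=(y,s)$ and $p'=(y+\eta,s-r)$ in $\Gamma$ with $r>0$,*
$$\begin{aligned}\langle u(p),v(p')-v(p)\rangle&\le0&&\text{if }\eta\le-2\omega(r),\\ \langle u(p),v(p')-v(p)\rangle&\ge\delta_r(y+s)&&\text{if }2\omega(r)\le\eta\le r/4.\end{aligned}\tag{4}$$
*Here $\delta_r(t)=\varphi(t-r/4)-\varphi(t-r/2)$.*

*Moreover, there is $\gamma>0$ such that, whenever $s\in E'$, $r=4^{-j}$ with $j\ge j_0$, and $h\le r/4$ is an integer power of $2$,*
$$\sum_{0\le\nu<\ell/h}\delta_r(y_0+\nu h+s)\ge\frac{\gamma r}{4h}.\tag{5}$$

*Proof.* For $p\in Q$, let $x_p$ be the point of the model associated with $a(p)$.

Let $p=(y,s)\in[0,1/8]\times E$. The first two coordinates of $a(y,1/8)$ are smaller than those of $a(p)$. Hence (1) at $x_p$ forces $\lambda_3>0$. Normalize $\lambda_3=1$ and put $u_p=\lambda_1\xi_1$, with $u_p=0$ if $\lambda_1=0$. For $p'\in Q$, the definition of $\partial^<$ and (1) give
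$$\begin{aligned}\langle u_p,x_{p'}-x_p\rangle&\le0&&\text{if }a_1(p')<a_1(p),\\ \langle u_p,x_{p'}-x_p\rangle&\ge\varphi_3(a_3(p))-\varphi_3(a_3(p'))&&\text{if }a_i(p')<a_i(p)\text{ for }i=2,3.\end{aligned}\tag{6}$$

The sets $B_L=\{p:\|x_p\|\le L,\ \|u_p\|\le L\}$, $L\in\mathbb N$, cover $[0,1/8]\times E$. By Baire's theorem, the closure of some $B_L$ contains a set $J\times E'$ of the stated form. Put $\varphi=\varphi_3/L^2$.

In the first case of (4), inequality (3) gives
$$a_1(p')-a_1(p)\le-\tfrac34|\eta|+\omega(r)<0.$$
In the second case it gives $a_2(p')<a_2(p)$ in the same way, and also
$$a_3(p')<y+s-r/2<y+s-r/4<a_3(p).$$
These finitely many strict inequalities persist, with the two middle numbers unchanged, when each $p\in\Gamma$ is replaced by a sufficiently close $\tilde p\in B_L$. Set $v(p)=x_{\tilde p}/L$ and $u(p)=u_{\tilde p}/L$. Then (6) implies (4).

Finally, split the sum in (5) into $r/(4h)$ progressions of step $r/4$. Each telescopes to $\varphi(y_0+\ell+t)-\varphi(y_0+t)$ for some $t\in[s_0-\ell/8,\ s_0+\ell/3]$. So we may take $\gamma=\varphi(y_0+s_0+7\ell/8)-\varphi(y_0+s_0+\ell/3)$. □

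**Theorem 1** *(necessary conditions). Let $\omega$ be a modulus, and suppose $A_\omega$ has a Plastria model in $X$.*

*(i) If $\dim X=n$, $2\le n<\infty$, then $\omega(r)\ge c\,r^{(n+1)/2}$ for some $c>0$ and all small $r$.*

*(ii) If $X$ is a superreflexive Banach space, then $\log(1/\omega(r))=O(r^{-q})$ as $r\to0$, for some $q<\infty$.*

*(iii) If $X$ is a Hilbert space, then $\int_0^1\log(1/\omega(r))\,dr<\infty$.*

*Proof.* We begin with a step common to (i) and (ii). Fix $r=4^{-j}$, $j\ge j_0$. Constants below do not depend on $r$. Let $h$ be the power of $2$ with $2\omega(r)\le h<4\omega(r)$, so that $h\le r/4$. Put $y_\nu=y_0+\nu h$.

Apply Lemma 1 to the points $(y_\nu,s_0)$ and $(y_\nu,s_0+r)$ with $y_\nu\in J$. Write
$$v_\nu=v(y_\nu,s_0),\qquad u_\nu=u(y_\nu,s_0+r),\qquad d_\nu=\delta_r(y_\nu+s_0+r).$$
For $0\le\nu<\ell/h$, subtraction in (4) gives
$$\langle u_\nu,v_{\mu'}-v_\mu\rangle\ge d_\nu\qquad\text{if }-1\le\mu<\nu<\mu'\le\nu+\frac r{4h}.\tag{7}$$
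In particular, $d_\nu\le2$. From now on, $d_\nu$ is considered only for $0\le\nu<\ell/h$. With $\sigma=\gamma r/(8\ell)$, inequality (5) gives
$$\sum_\nu(d_\nu-\sigma)^+\ge\frac{\gamma r}{8h}.\tag{8}$$

(i) We may assume that the norm is Euclidean. We claim that
$$\#\{\nu:d_\nu\ge\varepsilon\}\le c_1\varepsilon^{-(n+1)/2}\qquad(0<\varepsilon\le2).\tag{9}$$
Following the device of Dudley (1974), take a $\sqrt\varepsilon$-net, with $O(\varepsilon^{-(n-1)/2})$ points, in the sphere of radius $4$. Put $K_\nu=\operatorname{conv}\{v_{-1},\dots,v_\nu\}$.

Suppose $d_\nu\ge\varepsilon$, and let $e=u_\nu/\|u_\nu\|$. The ray $v_{\nu+1}+\mathbb R_+e$ meets the sphere within distance $\sqrt\varepsilon$ of a net point $\zeta$. Then $t=\langle e,\zeta-v_{\nu+1}\rangle\ge3-\sqrt2>1$. By (7),
$$\operatorname{dist}(\zeta,K_{\nu-1})\ge t+\varepsilon,\qquad\text{whereas}\qquad\operatorname{dist}(\zeta,K_{\nu+1})\le\sqrt{t^2+\varepsilon}\le t+\varepsilon/2.$$
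For fixed $\zeta$, the numbers $\operatorname{dist}(\zeta,K_\nu)$ are nonincreasing and lie in $[0,5]$. Thus each net point serves at most $20/\varepsilon$ indices. This proves (9).

Integrating (9) over $\varepsilon\ge\sigma$ bounds the left side of (8) by $c_2r^{1-(n+1)/2}$. Hence $4\omega(r)>h\ge c_3r^{(n+1)/2}$. Monotonicity of $\omega$ extends the estimate to all small $r$.

(ii) By (8), at least $\gamma r/(16h)$ indices satisfy $d_\nu\ge\sigma$. Divide the index range into $4\ell/r$ blocks of $r/(4h)$ consecutive indices. One block contains such indices $\nu_1<\dots<\nu_N$ with
$$N\ge\frac{\gamma r^2}{64\ell h}.$$
If $N\ge4$, take the largest integer $D$ with $2^{D+1}\le N$. Consider the first $2^D$ vectors of the sequence $v_{\nu_1},v_{\nu_3},v_{\nu_5},\dots$ By (7), the functionals $u_{\nu_2},u_{\nu_4},\dots$ separate each initial segment from the remaining vectors by a gap of at least $\sigma$.

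The averages over dyadic blocks of these vectors therefore form a martingale in the unit ball with $D$ differences, each of norm at least $\sigma/2$ everywhere. By (F2), $D=O(r^{-q})$. So $\log N=O(r^{-q})$, which is also true when $N<4$. Since $h<4\omega(r)$, assertion (ii) follows.

(iii) Here all scales must be used together. At a single scale, the estimate is essentially the logarithmic lower bound for triangular truncation of Kwapień and Pełczyński (1970).

Fix $M>j_0$, and put
$$r_j=4^{-j},\qquad E_M=\Big\{s_0+\sum_{j=j_0}^M\epsilon_jr_j:\epsilon_j\in\{0,1\}\Big\}.$$
For $j_0<j\le M$, let $\Lambda_j$ be the set of integer powers of $2$ in $[2\omega(r_j),2\omega(r_{j-1}))$. These sets are disjoint, and each $\rho\in\Lambda_j$ satisfies $2\rho\le32r_j^2\le r_j/4$.

Choose a power of two $h\le2\omega(r_M)$, put $y_\nu=y_0+\nu h$, and apply Lemma 1 to $\{y_\nu\in J\}\times E_M$. For $s\in E_M$, define finitely supported sequences by
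$$u_s(\nu)=u(y_\nu,s)\quad(0\le\nu<\ell/h),\qquad v_s(\nu)=v(y_\nu,s)\quad(y_\nu\in J),$$
with value zero elsewhere. For $N=\rho/h$, let $\chi_N(\mu)=\operatorname{sign}(\mu)/N$ if $N\le|\mu|<2N$, and $\chi_N(\mu)=0$ for other integers $\mu$.

Let $\rho\in\Lambda_j$, and let $s\in E_M$ have digit $\epsilon_j=1$. Multiply (4), with $\eta=\mu h$ and $r=r_j$, by $\chi_N(\mu)$, and sum. The terms $\langle u(p),v(p)\rangle$ cancel because $\chi_N$ is odd. By (5) and Parseval's identity in the complexification of $X$,
$$\frac{\gamma r_j}{4h}\le\sum_{\nu,\mu}\chi_N(\mu)\langle u_s(\nu),v_{s-r_j}(\nu+\mu)\rangle\le\int_{-\pi}^{\pi}|\hat\chi_N|\,\|\hat u_s\|\,\|\hat v_{s-r_j}\|\,\frac{dt}{2\pi}.\tag{10}$$
Put $W=\sum_{s\in E_M}(\|\hat u_s\|^2+\|\hat v_s\|^2)$. Its mean over $[-\pi,\pi]$ is at most $5\ell\,\#E_M/h$. Summing (10) over the half of $E_M$ with $\epsilon_j=1$ gives
$$\#E_M\,\frac{\gamma r_j}{4h}\le\int_{-\pi}^\pi|\hat\chi_N|\,W\,\frac{dt}{2\pi}.\tag{11}$$
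For $0<|t|\le\pi$,
$$|\hat\chi_N(t)|=\frac2N\Big|\sum_{\mu=N}^{2N-1}\sin\mu t\Big|\le\min\Big\{4N|t|,\ \frac{2\pi}{N|t|}\Big\}.$$
The sum of these bounds over $N=1,2,4,\dots$ is less than $21$. Summing (11) over $j$ and $\rho\in\Lambda_j$, we obtain
$$\sum_{j=j_0+1}^Mr_j\,\#\Lambda_j\le420\,\ell/\gamma.$$

Let $l_j=\log_2(1/\omega(r_j))\ge0$. Then $\#\Lambda_j\ge l_j-l_{j-1}-1$, and
$$\sum_{j=j_0+1}^Mr_j(l_j-l_{j-1})\ge\frac34\sum_{j=j_0+1}^Mr_jl_j-r_{j_0+1}l_{j_0}.$$
Letting $M\to\infty$ gives $\sum_jr_jl_j<\infty$, which is equivalent to the assertion. □

**Remark 2.** The proof uses the Plastria rule only on a nonmeagre subset of $[0,1/8]\times E$. So, if the relevant conclusion fails, then in any problem on $X$ with feasible points realizing the rescaled values, the rule fails on a residual subset of $[0,1/8]\times E$. This set is uncountable but has measure zero in $Q$.

We now turn to sufficiency. The next lemma uses suprema of truncated affine functions, a standard tool in lower subdifferentiability (Martínez-Legaz, 1988).

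**Lemma 2.** *Let $A\subseteq\mathbb R^k$ be nonempty and bounded, and let $Y$ be a normed space. Suppose $v:A\to Y$ and bounded maps $\xi_i:A\to Y^*$ are such that the kernels $G_i(a,b)=\langle\xi_i(a),v(b)-v(a)\rangle$ satisfy, for all $a,b\in A$,*
$$\sum_iG_i(a,b)\ge0,\qquad G_i(a,b)\le b_i-a_i\ \text{ whenever }b_i<a_i.\tag{12}$$
*Then $A$ has a regular model in $Y\times\mathbb R$.*

*Proof.* Replacing $\xi_k$ by $-\sum_{i<k}\xi_i$ does not increase $G_k$. So we may assume $\sum_i\xi_i=0$. Define
$$f_i(y,\tau)=\sup_{a\in A}\ \min\{a_i,\ a_i+\langle\xi_i(a),y-v(a)\rangle+\tau\},\qquad g(y,\tau)=-\tau.$$
Each $f_i$ is a finite-valued supremum of quasiconvex functions with a common Lipschitz constant.

At $x_b=(v(b),0)$, the terms with $a_i\le b_i$ are at most $b_i$. So are the other terms, by (12). The term $a=b$ equals $b_i$, and hence $f(x_b)=b$.

If $f_i(y,\tau)<a_i$, then $f_i(y,\tau)\ge a_i+\langle\xi_i(a),y-v(a)\rangle+\tau$. Thus $(\xi_i(a),1)\in\partial^<f_i(x_a)$. These subgradients sum to $(0,k)$, and $(0,-1)\in\partial^\le g(x_a)$. □

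The hypothesis of Lemma 2 is invariant under translations and positive dilations of $A$. In the next two proofs we may therefore assume $A\subseteq[0,1)^k$.

**Theorem 2** *(sufficient conditions, infinite dimension). Let $A\subseteq\mathbb R^3$ be an $\omega$-front.*

*(i) The set $A$ has a regular model in every Banach space that is not superreflexive.*

*(ii) If $\int_0^1\log(1/\omega(r))\,dr<\infty$, then $A$ has a regular model in $\ell_2$.*

*Proof.* Let $Y$ be a closed hyperplane of the given space, which is then isomorphic to $Y\times\mathbb R$. With $c$ from (2), put $n_j=\lceil1/(c\,\omega(c2^{-j}))\rceil$ for $j\ge1$.

For each triple $\nu=(i,j,t)\in\{1,2,3\}\times\mathbb N\times\mathbb Z$, we choose a threshold system $(e_{\nu,l},e^*_{\nu,l})$ of length $n_j+1$ in $Y$. We require the functionals of each system to vanish on the vectors of all the others.

In case (ii), place the systems of (F5) in orthogonal subspaces.

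In case (i), we use Mazur's construction. Enumerate the triples and choose the spans $Y_1,Y_2,\dots$ of the systems successively. Given $Y_1,\dots,Y_{t-1}$, take finitely many unit functionals that norm their sum within a factor $2$. The common kernel of these and of all earlier norming functionals has finite codimension, so it is not superreflexive. Choose the next system there by (F1). The coordinate projections on the algebraic sum of the $Y_t$ have norm at most $4$. Compose the functionals of each system with its projection, and extend them by the Hahn–Banach theorem. All norms are then at most $8$.

Read the index $i$ modulo $3$, and define
$$v(b)=\sum_{i=1}^3\sum_{j\ge1}\sum_{d=2}^42^{-j/2}\,e_{(i,j,\lfloor2^jb_i\rfloor+d),\ \lfloor n_jb_{i+1}\rfloor},$$
$$U_i(a)=\sum_{j\ge1}2^{-j/2}\,e^*_{(i,j,\lfloor2^ja_i\rfloor),\ 0},\qquad V_i(a)=\sum_{j\ge1}2^{-j/2}\,e^*_{(i,j,\lfloor2^ja_i\rfloor),\ \lfloor n_ja_{i+1}\rfloor+1}.$$
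These maps are bounded. In case (i), the series converge absolutely. In case (ii), the terms are orthogonal, and the integral condition gives $\sum_j2^{-j}\log(n_j+2)<\infty$.

For $a,b\in A$, let $S_i=\{j\ge1:\ 2\le\lfloor2^ja_i\rfloor-\lfloor2^jb_i\rfloor\le4\}$. Then
$$\langle U_i(a),v(b)\rangle=\sum_{j\in S_i}2^{-j},\qquad \langle V_i(a),v(b)\rangle=\sum_{j\in S_i}2^{-j}\,\mathbf 1\big[\lfloor n_ja_{i+1}\rfloor<\lfloor n_jb_{i+1}\rfloor\big].$$
Both expressions vanish for $b=a$. Set
$$\xi_i=4(-U_i+V_{i-1}+U_{i+1}-V_{i+1}),$$
so that $\sum_i\xi_i=0$.

Suppose $b_i<a_i$. Then $\langle V_{i-1}(a),v(b)\rangle=0$. If $j\in S_{i+1}$, then $a_{i+1}-b_{i+1}>2^{-j}$, and (2) forces $b_{i+2}-a_{i+2}\ge1/n_j$. Hence $\langle U_{i+1}(a)-V_{i+1}(a),v(b)\rangle=0$. Finally, $S_i$ contains the integer $j$ with $2\le2^j(a_i-b_i)<4$. Therefore
$$G_i(a,b)=-4\sum_{j\in S_i}2^{-j}\le b_i-a_i,$$
and Lemma 2 applies. □

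The finite-dimensional construction works for any number of objectives.

**Theorem 3** *(sufficient condition, finite dimension). Let $A\subseteq\mathbb R^k$ be bounded. Suppose that, for some $\theta\ge1$ and $c\in(0,1]$,*
$$\max_i(b_i-a_i)\ge c|b-a|^\theta\quad\text{for all }a,b\in A.$$
*Then $A$ has a regular model in dimension at most $N_k\theta^{3k}$, where $N_k$ depends only on $k$.*

*Proof.* Say that a kernel has rank at most $N$ if it is a sum of $N$ products $\alpha(a)\beta(b)$ of bounded functions. Rank is subadditive and submultiplicative. By Lemma 2, it suffices to find kernels $G_i$ of rank $O_k(\theta^{3k})$ that vanish on the diagonal and satisfy (12).

Put $\varepsilon=1/(100k)$ and $R=\lceil\varepsilon^{-2k\theta}\rceil$. By (F5) and (F4), there is a matrix $T$ on $\{0,\dots,R-1\}^2$ with
$$|T(l,l')-\mathbf 1[l<l']|\le\varepsilon,\qquad\operatorname{rank}T=O(\varepsilon^{-2}\log^3R)=O_k(\theta^3).$$
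This approximate-rank bound is known; see Alon, Lee, Shraibman and Vempala (2013).

For $s,t\in[0,1)$ with standard base-$R$ digits $s_j,t_j$, $j\ge1$, define
$$F(s,t)=\sum_{j<l}\varepsilon^{j+l}\big(T(s_j,t_l)-T(t_j,t_l)\big)+\sum_{j\ge l}\varepsilon^{j+l}\big(T(s_j,t_l)-T(s_j,s_l)\big).$$
The kernel $\sum_{j,l}\varepsilon^{j+l}T(s_j,t_l)$ has rank at most $\operatorname{rank}T$. Each of the two remaining sums depends on one variable only. Hence $F$ has rank $O_k(\theta^3)$, and $F(s,s)=0$.

Suppose the digits of $s$ and $t$ first differ at position $d$. All terms with $\min\{j,l\}<d$ vanish. The term $j=l=d$ is within $2\varepsilon^{2d+1}$ of $\varepsilon^{2d}\mathbf 1[s<t]$. The other terms have total absolute value at most
$$(1+2\varepsilon)\big((1-\varepsilon)^{-2}-1\big)\varepsilon^{2d}\le3\varepsilon^{2d+1}.$$
With $B(s,t)=F(s,t)+F(t,s)$, we obtain
$$|\varepsilon^{-2d}F(s,t)-\mathbf 1[s<t]|\le5\varepsilon,\qquad|\varepsilon^{-2d}B(s,t)-1|\le10\varepsilon.\tag{13}$$
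Also $|s-t|\le R^{1-d}$, so
$$\varepsilon^{2d}\ge\varepsilon^2|s-t|^{1/(k\theta)}.\tag{14}$$

Take the embedding in (F3) with $\alpha=1/(2k)$. A small multiple of the squared Euclidean distance between images is a kernel $K$ of rank $O_k(1)$ with
$$c'|b-a|^{1/k}\le K(a,b)\le\tfrac12c\,\varepsilon^2|b-a|^{1/k}\tag{15}$$
for some $c'>0$. Write $F_i=F(a_i,b_i)$ and $B_i=B(a_i,b_i)\ge0$, and set
$$G_i=(c')^{-k}\,(4kF_i-B_i-K)\prod_{j\ne i}(B_j+K).$$
These kernels have the required rank and vanish on the diagonal.

If $b_i<a_i$, then (13) gives $4kF_i\le B_i$. Hence $G_i\le-(K/c')^k\le-|b-a|\le b_i-a_i$.

For $a\ne b$, the sum $\sum_iG_i$ has the sign of
$$\sum_i\frac{4kF_i}{B_i+K}-k.$$
By (13), each fraction is at least $-1/4$. Some index satisfies $b_i-a_i\ge c|b-a|^\theta$. For that index, (14) and (15) give $K\le\varepsilon^{2d}/2$, so its fraction exceeds $2k$. The sum is therefore positive, and (12) holds. □

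Together, these results give three exact criteria.

**Theorem 4** *(necessary and sufficient conditions, three objectives). Let $\omega$ be a modulus and $X$ a Banach space.*

*(i) Every $\omega$-front in $\mathbb R^3$ has a Plastria model in a finite-dimensional space if and only if $\omega(r)\ge r^\theta$ for some $\theta$ and all small $r$.*

*(ii) Every $\omega$-front in $\mathbb R^3$ has a Plastria model in a Hilbert space if and only if $\int_0^1\log(1/\omega(r))\,dr<\infty$.*

*(iii) All fronts in $\mathbb R^3$, for all moduli, have Plastria models in $X$ if and only if $X$ is not superreflexive.*

*When a criterion holds, the models can be taken regular. When it fails, Example 1 supplies a front with no such model.*

*Proof.* Sufficiency follows from Theorems 2 and 3. Since $A_\omega$ is an $\omega$-front, Theorem 1 gives necessity in (i) and (ii); a model in dimension below two extends to dimension two by adding unused variables. For (iii), take a modulus equal to $\exp(-\exp(1/r))$ near zero. It violates the conclusion of Theorem 1(ii) for every $q$. □

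**Example 2** (each level of difficulty occurs). In all the following cases, the problem of Example 1 satisfies the star rule in its three original variables.

- For $\omega$ of order $r^\theta$, $\theta\ge2$, the least dimension of a Plastria model of $A_\omega$ is at least $2\theta-1$ and at most $N_3\theta^9$.
- For $\omega(r)=\exp(-r^{-\beta})$ near zero, there is no finite-dimensional model. A Hilbert model exists exactly when $\beta<1$.
- For $\omega(r)=\exp(-\exp(1/r))$ near zero, a Banach space carries a model exactly when it is not superreflexive.

**Example 3** (three objectives are needed). Let $A\subseteq\mathbb R^2$ be any $\omega$-front. Take $v(b)=b_1-b_2$, $\xi_1=1$ and $\xi_2=-1$. Since $b_1<a_1$ implies $b_2\ge a_2$, and symmetrically, (12) holds. So $A$ has a regular model in $\mathbb R^2$, whatever the modulus.

**Remark 3.** We have not determined the exact growth of the dimension between $2\theta-1$ and $O(\theta^9)$. Nor do we claim analogues of Theorem 2 for four or more objectives.
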